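# ON THE ADMISSIBILITY OF ASYMPTOTICALLY EFFICIENT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We ask when a best regular estimator of a smooth functional in an i.i.d. model can be improved for all bowl-shaped loss functions at once, without any loss under local alternatives. For a real functional and an arbitrary tangent cone, this is possible at a given distribution if and only if some multiple of the efficient influence function can be tested against the cone in the limit experiment. In a convex model with bounded likelihood ratios, one estimator sequence achieves this at all such points of any given countable union of finite-dimensional sets. No growth condition on covering numbers can replace finite dimensionality. Indeed, in a simple convex model no sequence with local limit laws is everywhere both locally asymptotically minimax and admissible for quadratic loss. For smooth semiparametric mixtures of a one-parameter exponential family we construct a sequence that improves at every finite mixture where this is possible. This answers a question of van der Vaart (1989). At a finite Poisson mixture, the asymptotic risk for the probability of a large count is reduced by an arbitrarily large factor.

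AMS *subject classifications.* 62G20, 62C15, 62F12.

*Key words and phrases.* Asymptotic admissibility, universal domination, tangent cone, local asymptotic minimax risk, mixture model.

## 1. Introduction

Hájek (1972) proved that an efficient estimator of a real parameter is locally asymptotically minimax (LAM), and that it is essentially the only estimator with this property. It is therefore asymptotically admissible. Van der Vaart (1989) carried the theory over to models whose tangent cone need not be linear, and there the two statements separate. A best regular estimator is LAM as soon as the cone is convex. His uniqueness theorem, however, requires the cone to contain the whole span of the efficient influence function. He observed that otherwise there may be estimators that do better for every loss function, and left open whether they exist in semiparametric models. His main example was a mixture model at a finitely supported mixing distribution.

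There are two questions here. The first is local: for which cones can the efficient estimator be improved? The second is global: can a single estimator sequence realize the improvement at all these points? They are unknown to the statistician and may be dense in the model, and the cone may vary discontinuously among them.

Theorem 2.1 settles the local question for real functionals and arbitrary cones. Either the efficient estimator is the only one that attains the information bound, or it can be improved for all loss functions and under all local alternatives simultaneously.

For the global question the dimension of the set of boundary points matters. Theorem 2.2 gives, for real functionals, simultaneous improvement on any countable union of finite-dimensional sets, at all points where the model has a suitable supporting function. Theorem 2.4 shows that this can fail on a set whose covering numbers grow arbitrarily slowly. In the model of that theorem, every sequence that has local limit laws and is everywhere LAM for quadratic loss is inadmissible somewhere.

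Section 3 treats smooth mixtures of a one-parameter exponential family, for vector-valued functionals. The efficient estimators in both mixture examples of van der Vaart (1989) turn out to be improvable at every finite mixture, in the Poisson case by an unbounded factor. Section 4 contains the proofs. We do not claim that the improved estimators are themselves admissible.

Domination for a whole class of losses was studied by Hwang (1985). For a restricted normal mean in finite dimensions, projection has this property in special cases, such as a half-space or the coordinates under a simple order [Kelly (1989), Rueda, Salvador and Fernández (1997); see van Eeden (2006) for a survey]. In general, projection on a cone can increase the risk of a linear functional [Fernández, Rueda and Salvador (1999)], so maximum likelihood offers no general solution. Rieder (2014) studies one-sided inference over convex tangent cones. Zhang and Volgushev (2026) prove that the maximum likelihood estimator has rate $n^{-1/2}$ at finite normal and Poisson mixtures on compact parameter sets.

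## 2. Main results

Let $\mathscr P$ be a model on $(\mathscr X,\mathscr B)$, with $\mathscr B$ countably generated, and let $X_1,\dots,X_n$ be a sample from $P\in\mathscr P$. We write $Pf=\int f\,dP$, $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Further, $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(P)$, $\sigma_P(f)$ is the standard deviation of $f$ under $P$, and $H^2(P,Q)=\int(dP^{1/2}-dQ^{1/2})^2$.

At each $P$ we are given paths $t\to P_{t,g}$ in $\mathscr P$ with
$$\int\big[t^{-1}(dP_{t,g}^{1/2}-dP^{1/2})-\tfrac12g\,dP^{1/2}\big]^2\to0,\qquad t\downarrow0.\tag{2.1}$$
Their scores $g$ form the tangent cone $T(P)$, of which we assume only that it is closed under multiplication by nonnegative numbers. The functional $\kappa:\mathscr P\to\mathbb R^k$ satisfies
$$t^{-1}\big(\kappa(P_{t,g})-\kappa(P)\big)\to\langle\tilde\kappa_P,g\rangle,\tag{2.2}$$
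where the coordinates of $\tilde\kappa_P$ lie in $\overline{\operatorname{lin}}\,T(P)$. Put $\tilde J_P=P\tilde\kappa_P\tilde\kappa_P'$. A sequence $T_n$ is *best regular* at $P$ if
$$\sqrt n\big(T_n-\kappa(P)\big)=\mathbb G_n\tilde\kappa_P+o_P(1).\tag{2.3}$$

A *loss function* is an even function $l\ge0$ with $l(0)=0$ and closed convex sublevel sets. Estimators may use an auxiliary uniform variable $U$; the remark that ends Section 4 shows how to avoid this. For an estimator sequence $S_n$ consider the laws
$$\mathscr L_{P_{1/\sqrt n,g}}\Big(\sqrt n\big(S_n-\kappa(P_{1/\sqrt n,g})\big)\Big),\qquad g\in T(P).\tag{2.4}$$
If they converge for every $g$, we say that $S_n$ has *local limits* at $P$. We call $S_n$ *no worse* at $P$ if, for every $g$, the laws (2.4) are tight and each limit point $L_g$ satisfies
$$\int l\,dL_g\le\int l\,dN_{0,\tilde J_P}\tag{2.5}$$
for every loss function $l$. We say that $S_n$ *improves* at $P$ if, in addition, each limit point $L_0$ satisfies
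$$L_0(|x|\le r)>N_{0,\tilde J_P}(|x|\le r),\qquad\text{every } r>0.\tag{2.6}$$
Since (2.5) is required for all $g$, superefficiency of the Hodges type does not qualify.

Let $(e_i)$ be an orthonormal basis of $\overline{\operatorname{lin}}\,T(P)$. For $h$ in this space let $\Gamma_h$ be the law of a sequence $V$ of independent $N(\langle h,e_i\rangle,1)$ variables. Define the *testing hull* of the cone by
$$T^*(P)=\Big\{h:\ E_h\phi(V)\le\sup_{g\in T(P)}E_g\phi(V)\ \text{ for every test }\phi\Big\}.$$
By the Hahn–Banach theorem, $h\in T^*(P)$ if and only if $\Gamma_h$ is a total variation limit of finite mixtures of the $\Gamma_g$, $g\in T(P)$ [cf. Kraft (1955)].

**THEOREM 2.1.** *Let $k=1$ and $\tilde J_P>0$, and let $T(P)$ be any cone.*

(i) *If $\operatorname{lin}\tilde\kappa_P\not\subset T^*(P)$, then some sequence with local limits improves at $P$. It can be chosen so that every $L_g$ satisfies* (2.6).

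(ii) *Let $\operatorname{lin}\tilde\kappa_P\subset T^*(P)$. Let $l$ be a loss function for which the observation is the only minimax randomized estimator of the mean of $N(\cdot,\tilde J_P)$. If the laws* (2.4) *are tight and their limit points satisfy* (2.5) *for this $l$, then $S_n$ is best regular at $P$.*

Quadratic loss qualifies in (ii) [Blyth (1951), Hodges and Lehmann (1951)]. Thus the condition in (i) is necessary and sufficient for improvement.

The hull always contains the closure of $T(P)$, and it equals the closure in two cases. If $T(P)$ is convex, a separating hyperplane provides a test. If $T(P)$ spans a finite-dimensional space, convergence of normal mixtures to $\Gamma_h$ forces the mixing distributions to concentrate at $h$. In general the hull is larger.

**EXAMPLE.** Let $\tilde\kappa_P,e_1,e_2,\dots$ be orthonormal and let $T(P)$ consist of the rays through $\pm\tilde\kappa_P+e_i$. The average of $\Gamma_{t\tilde\kappa_P+|t|e_i}$ over $i\le N$ has chi-square distance $(e^{t^2}-1)/N$ from $\Gamma_{t\tilde\kappa_P}$. Hence (ii) applies, although every nonzero score makes an angle of 45 degrees with $\operatorname{lin}\tilde\kappa_P$.

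The estimator in Theorem 2.1(i) is built for one $P$. For the global problem, let $k=1$ and call $P$ *one-sided* if there are a function $f$ and a constant $K$ such that $Pf=0$, $\langle f,\tilde\kappa_P\rangle\ne0$ and
$$Qf^2\le K,\quad Qf\ge-KH^2(Q,P),\qquad\text{every }Q\in\mathscr P\text{ with }H(Q,P)\le1/K.\tag{2.7}$$
Nothing is assumed about the dependence of $f$ and $K$ on $P$.

Call $D\subset\mathscr P$ *finite-dimensional* if there is a bounded measurable $\varphi:\mathscr X\to\mathbb R^d$ with
$$H(P,Q)\le|P\varphi-Q\varphi|,\qquad P,Q\in D.\tag{2.8}$$
A parametric submodel that is continuously differentiable in quadratic mean, with nonsingular information, is a countable union of such sets. Locally one takes for $\varphi$ a multiple of a bounded approximation to the score.

**THEOREM 2.2 (Simultaneous improvement).** *Let $k=1$ and let $T_n$ be best regular at every $P\in\mathscr P$. Let $D$ be a countable union of finite-dimensional subsets of $\mathscr P$. Then there is an estimator sequence that is no worse at every $P\in\mathscr P$ and improves at every one-sided $P\in D$.*

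**COROLLARY 2.3.** *Suppose in addition that $\mathscr P$ is convex and that, for each $P$, the densities $dQ/dP$, $Q\in\mathscr P$, exist and are uniformly bounded. Let $T(P)$ be generated by the paths $(1-t)P+tQ$. Then the sequence of Theorem* 2.2 *improves at every $P\in D$ at which any sequence does.*

The next theorem shows that this does not extend to general $D$, even if $D$ is very small.

**THEOREM 2.4.** *Let $\mathscr P$ consist of the distributions on $[0,1]$ with a density between $\frac12$ and $2$, with the tangent cones of Corollary* 2.3. *Let $\kappa(P)=P[0,\frac12]$ and $T_n=\mathbb P_n[0,\frac12]$, and let $d(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. There are a set $D$ of one-sided points and a probability measure $\Pi$ on $D$ with the following properties.*

(i) *For all small $\varepsilon$, the set $D$ is covered by at most $d(\varepsilon)$ Hellinger balls of radius $\varepsilon$.*

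(ii) *Suppose that under each $P\in D$ the laws of $\sqrt n(S_n-\kappa(P))$ are tight and their limit points have second moment at most $\tilde J_P$. Then, along a subsequence, $\sqrt n(S_n-T_n)\to0$ in $P$-probability for $\Pi$-almost every $P$.*

In this model the cones span all mean zero functions in $L_2(P)$, so $T_n$ is best regular everywhere. By Theorem 2.1 it can be improved at each point of $D$. By (ii), no sequence improves at all of them.

Moreover, suppose that $S_n$ has local limits and is LAM for quadratic loss throughout $D$, that is, $\sup_g\int x^2dL_g\le\tilde J_P$. Then (ii) and contiguity give $L_g=N_{0,\tilde J_P}$ for all $g$, at almost every $P$. At such a $P$ the sequence of Theorem 2.1(i) has strictly smaller risk for every $g$. Thus no sequence with local limits is everywhere both LAM and admissible.

## 3. Mixtures

Let $P_{\theta,\eta}=\int P_{\theta,z}\,d\eta(z)$. Here $\theta$ ranges over an open Euclidean set (or is absent) and $\eta$ over all distributions on an open interval. Assume that under $P_{\theta,z}$ a real statistic $\psi_\theta(X)$, sufficient for $z$, has density
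$$c_\theta(z)\,d_\theta(y)\,e^{zy}\tag{3.1}$$
with respect to $\nu$. The measure $\nu$ is either Lebesgue measure on an open interval $\mathscr Y$ or counting measure on $\mathscr Y=\{0,1,\dots\}$, and $d_\theta(y)$ is positive and continuous in $(\theta,y)$.

For a function $b$ with compact support in $\mathscr Y$, infinitely differentiable in the Lebesgue case, put $f_{\theta,b}=(b/d_\theta)\circ\psi_\theta$. We assume the following at each $P=P_{\theta,\eta}$.

(M1) For every such $b$, the function $f_{\theta,b}(x)$ is continuously differentiable in $\theta$. Near the given $\theta$, the derivative $\dot f_{\theta,b}$ is bounded by a $P$-integrable function.

(M2) An estimator $\hat\theta_n$ satisfies $\sqrt n(\hat\theta_n-\theta)=\mathbb G_n\vartheta_P+o_P(1)$, where $\vartheta_P$ is a gradient of $\theta$.

(M3) If $\eta$ has finite support, the paths at $P$ have the form $t\to P_{\theta+th,\eta_t}$, with scores $h'\dot l_{\theta,\eta}+v(\psi_\theta)$, where $\dot l_{\theta,\eta}$ is the score for $\theta$. They include the paths that vary $\theta$ and the weights and locations of the atoms linearly.

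The scores of the last mentioned paths form a linear space $\Lambda_{\theta,\eta}$.

**THEOREM 3.1.** *Assume* (3.1) *and* (M1)–(M3). *Let $\kappa$ take values in $\mathbb R^k$ and let $T_n$ be best regular everywhere. Then there is a sequence $S_n$ that has local limits and is no worse at every $P_{\theta,\eta}$, and that improves whenever $\eta$ has finite support and*
$$\operatorname{lin}\tilde\kappa_P\not\subset\Lambda_{\theta,\eta}.\tag{3.2}$$
*At a finitely supported $\eta$ where* (3.2) *fails, no sequence improves.*

**EXAMPLE.** Let $X=(X',X'')$ consist of two independent $N(z,\theta)$ variables. The assumptions hold with $\psi_\theta=(X'+X'')/\theta$. If all paths of the form in (M3) are admitted, the average of $\frac12(X'-X'')^2$ is best regular for $\theta$ [van der Vaart (1989)]. The score $\dot l_{\theta,\eta}$ is a multiple of $\tilde\kappa_P$ plus a function of $\psi_\theta$ that grows quadratically. The scores for weights and locations grow at most linearly. Hence (3.2) holds, and the usual estimator in the Neyman–Scott problem is improved at every finite mixture.

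The gain can be large. Consider the Poisson mixture model with unrestricted mixing distribution on $(0,\infty)$, with all paths satisfying (2.1) admitted. The relative frequency is best regular for $\kappa_a(P)=P(X=a)$ [van der Vaart (1989)].

**THEOREM 3.2.** *For each $a$ there is an estimator sequence for $\kappa_a$ that has local limits, is no worse at every Poisson mixture and improves at every finite one. These sequences can be chosen so that, at each fixed finite mixture,*
$$\frac{\int x^2\,dL_0(x)}{\kappa_a(P)\big(1-\kappa_a(P)\big)}\to0\qquad\text{as }a\to\infty.\tag{3.3}$$

## 4. Proofs

The estimators of Section 2 move the efficient estimate by $n^{-1/2}$, with a probability that depends on the data. The first lemma says when this helps.

**LEMMA 4.1.** *Let $Z\sim N(0,\sigma^2)$ be independent of $(A,\omega)$. Here $A\ge0$ is not almost surely zero, and $\omega:\mathbb R\to(0,1]$ is a random function whose logarithm is $C$-Lipschitz. Let $\lambda\ge4C+4/\sigma^2$ and $A_x=e^{-\lambda x}A$, and suppose that*
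$$E\,\omega(x)A_x^2\le\tfrac12E\,\omega(x)A_x<\infty,\qquad x\ge-\tfrac12.\tag{4.1}$$
*Then for every $r>0$,*
$$E\,\omega(Z)(1\wedge A_Z)\big(1\{|Z+1|\le r\}-1\{|Z|\le r\}\big)>0.\tag{4.2}$$

PROOF. The function $m(x)=E\omega(x)(1\wedge A_x)$ is positive and Lipschitz, and almost everywhere
$$m'(x)\le Cm(x)-\lambda E\,\omega(x)A_x1\{A_x<1\}.$$
For $x\ge-\frac12$ the last expectation is at least $E\omega(x)(A_x-A_x^2)\ge\frac12m(x)$. Thus $(\log m)'\le C$ on $\mathbb R$, and $(\log m)'\le-C-2/\sigma^2$ on $[-\frac12,\infty)$.

Let $q(x)$ be the product of $m$ and the density of $Z$, evaluated at $x-\frac12$. For $x>0$,
$$\log q(-x)-\log q(x)\ge-Cx+(C+2/\sigma^2)x-x/\sigma^2>0.$$
The left side of (4.2) equals $\int_{|r-1/2|}^{r+1/2}\big(q(-x)-q(x)\big)\,dx$. □

**PROOF OF THEOREM 2.1.** Assume $\tilde J_P=1$ and take $\tilde\kappa_P$ as the first basis vector. Split off the first coordinate by writing $V=(Y,W)$ and $h=(y,w)$. Let $V_n=(\mathbb G_ne_i)_i$.

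Suppose that $(\sqrt n(S_n-\kappa(P)),V_n)$ converges in law under $P$ to $(S,V)$. Then $S$ can be viewed as a randomized estimator based on $V$. By local asymptotic normality and Le Cam's third lemma, (2.4) converges to the law of $S-y$ under $\Gamma_g$, where $g=(y,w)$. This is the argument of van der Vaart (1989), Theorem 2.1. It applies because finite combinations of the coordinates of $V_n$ approximate $\mathbb G_ng$ in $L_2$, uniformly in $n$.

Every randomized estimator $s(V,U)$ arises in this way. Choose continuous functions $s_j$ of $U$ and finitely many coordinates that converge to $s$ in probability, and set $S_n=\kappa(P)+n^{-1/2}s_{j_n}(V_n,U)$, with $j_n\to\infty$ slowly enough.

(i) After changing the sign of $\kappa$ if necessary, there are $t>0$ and a test $\phi$ with $E_{(-t,0)}\phi>\sup_{g\in T(P)}E_g\phi$. We first strengthen this test.

Let $Z_1,\dots,Z_N$ be independent standard normal sequences with average $\bar Z$. Under $\Gamma_h$ the variables $V/\sqrt N+Z_i-\bar Z$ are independent with law $\Gamma_{h/\sqrt N}$. Average $\phi$ over them and apply Hoeffding's inequality. Since $T(P)$ is a cone, this gives $c>0$ and tests $\phi_N$ with
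$$\sup_{g\in T(P)}E_g\phi_N\le e^{-cN},\qquad E_{(-t\sqrt N,0)}\phi_N\ge1-e^{-cN}.$$

Put $b_N(W)=\int\phi_N(x,W)\,dN_{-t\sqrt N,1}(x)$ and $b=\inf_{N\ge N_0}b_N$. For large $N_0$ we have $E_0b\ge1-\sum_{N\ge N_0}e^{-cN}>0$. If $(y,w)\in T(P)$, $y<0$ and $N=\lceil y^2/t^2\rceil$, then $|y+t\sqrt N|\le t$. By the Cauchy–Schwarz inequality,
$$E_wb_N=E_{(-t\sqrt N,w)}\phi_N\le e^{t^2/2}\big(E_{(y,w)}\phi_N\big)^{1/2}.$$
Consequently there are positive constants $K$ and $c'$ with
$$E_wb\le Ke^{-c'y^2},\qquad(y,w)\in T(P),\ y\le0.\tag{4.3}$$

Let $B(W)=E\big[b\big((W+W')/\sqrt2\big)\mid W\big]$, where $W'$ is an independent standard normal sequence. By Nelson's (1973) hypercontractive inequality, this smoothing operator has norm one from $L_{3/2}$ to $L_2$ of the standard normal law. Apply this to $b(\cdot+w/\sqrt2)$ and use $0\le b\le1$ to get
$$E_wB^2\le(E_wB)^{4/3},\qquad E_wB=E_{w/\sqrt2}\,b>0.$$
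Together with (4.3) at $(y,w)/\sqrt2$, and $B\le1$ when $y>0$, this yields a constant $K'$ with
$$E_wB^2\le K'e^{4y}E_wB,\qquad\text{every }(y,w)\in T(P).\tag{4.4}$$

Now define
$$S=Y+1\{U\le\varepsilon e^{-4Y}B(W)\},\qquad\varepsilon=(2e^2K')^{-1}.$$
Under $\Gamma_{(y,w)}$ apply Lemma 4.1 with $Z=Y-y$, $\omega=1$, $C=0$, $\lambda=4$ and $A=\varepsilon e^{-4y}B(W)$. Condition (4.1) follows from (4.4). Hence every $L_g$ satisfies (2.6), which for $k=1$ implies (2.5).

(ii) By tightness it suffices to show that $S=Y$ for every subsequential limit $(S,V)$. Fix $t\in\mathbb R$ and choose finitely supported priors $\mu_j$ on $T(P)$ with $\int\Gamma_g\,d\mu_j(g)\to\Gamma_{(t,0)}$ in total variation. The characteristic functions of $Y$ show that $y\to t$ in $\mu_j$-probability. For every bounded Lipschitz $l_0\le l$, therefore,
$$E_{(t,0)}l_0(S-t)=\lim_j\int E_{(y,w)}l_0(S-y)\,d\mu_j\le\int l\,dN_{0,1}.$$
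As $l$ is lower semicontinuous, we may let $l_0\uparrow l$. Under the laws $\Gamma_{(t,0)}$ the sequence $W$ is mere randomization. So $S$ is a minimax randomized estimator of the mean of $Y$, and $S=Y$. □

**LEMMA 4.2.** *Let $u\in L_2(P)$, and let $f_n$ be bounded in $L_2(P)$ and uncorrelated with $u$. Then*
$$Ee^{i\mathbb G_n(u+f_n)}-Ee^{i\mathbb G_nu}\,Ee^{i\mathbb G_nf_n}\to0.$$

PROOF. Assume $Pu=Pf_n=0$. The difference is bounded by the modulus of the covariance of $\sqrt n(e^{iu/\sqrt n}-1)$ and $\sqrt n(e^{if_n/\sqrt n}-1)$. The first function tends to $iu$ in $L_2(P)$. The second differs from $if_n$ by a sequence that is bounded in $L_2(P)$ and tends to zero in $L_1(P)$, hence weakly in $L_2(P)$. □

We shall also use that asymptotic variances can always be estimated. Suppose that $\sqrt n(R_n-r)\to N(0,v)$ in law. Compute $R_m$ on disjoint blocks of $m=\lfloor\sqrt n\rfloor$ observations. The average of $\cos\big(\sqrt m(R_m'-R_m'')\big)$ over disjoint pairs of blocks tends to $e^{-v}$ in probability. Covariances follow by polarization.

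**PROOF OF THEOREM 2.2.** *Reduction.* There is a countable set of bounded functions that is dense in every $L_2(P)$. After scaling the functions in (2.7), we can therefore split the one-sided points of $D$ into countably many sets $D'$ of the following kind. Inequality (2.8) holds on $D'$. There are constants $K,\delta>0$ and a bounded function $u$ such that each $P\in D'$ has a function $f_P$ with $Pf_P=0$ that satisfies (2.7) with $Qf_P^2\le1$, and
$$\langle f_P,\tilde\kappa_P\rangle\ge4\delta,\qquad\sigma_P(\tilde\kappa_P-u)\le\delta.$$
(On some of the sets $\kappa$ must be replaced by $-\kappa$.) In particular,
$$\sigma_P(u)\ge P(f_Pu)\ge3\delta,\qquad P\in D'.\tag{4.5}$$

It suffices to find, for one such set, a sequence within $n^{-1/2}$ of $T_n$ that is no worse on $\mathscr P$ and improves on $D'$. Indeed, we can then use the sequence for the $i$th set with probability $2^{-i}$ and apply Fatou's lemma.

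*Construction.* By (2.8), the Hellinger closure $\bar D'$ of $D'$ among all probability measures is compact, and (2.8) holds on it. Let $\rho(P,Q)=\sum2^{-i}|P(B_i)-Q(B_i)|$, where $(B_i)$ is an algebra generating $\mathscr B$. By compactness, $\rho(P,D')=0$ if and only if $P\in\bar D'$.

Let $\hat\sigma_n$ be a consistent estimator of $\sigma_P(\tilde\kappa_P-u)$, which is the asymptotic standard deviation of $T_n-\mathbb P_nu$. Put
$$s_n=1\{\rho(\mathbb P_n,D')\le n^{-1/4}\}\,\big(1\wedge(2-\hat\sigma_n/\delta)^+\big).$$
Then $s_n$ tends in probability to a constant $s(P)$, which is $1$ on $D'$. It is $0$ unless
$$P\in\bar D',\qquad\sigma_P(\tilde\kappa_P-u)<2\delta.\tag{4.6}$$

For each $n$ choose $P_j\in D'$ such that the points $x_j=\sqrt nP_j\varphi$ form a maximal 1-separated subset of $\{\sqrt nQ\varphi:Q\in D'\}$. Let $f_j$ be $f_{P_j}$ truncated at $\pm\sqrt n$. Define
$$\pi_n=c\,s_n\sum_j\exp\big(-|\sqrt n\,\mathbb P_n\varphi-x_j|\big)\Big(1\wedge\varepsilon e^{-\lambda\sqrt n\,\mathbb P_nf_j}\Big),\qquad S_n=T_n+n^{-1/2}1\{U\le\pi_n\}.\tag{4.7}$$
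Since the $x_j$ are separated, a constant $c>0$ depending only on $d$ ensures that $\pi_n\le1$. The constants $\lambda$ and $\varepsilon$ are chosen below.

*Limits.* If $s(P)=0$, then $S_n=T_n$ with probability tending to one, also under contiguous alternatives. So let $s(P)>0$, fix $g\in T(P)$ and write $Q_n=P_{1/\sqrt n,g}$. By (4.5) and (4.6), the number $\sigma=\tilde J_P^{1/2}$ lies between $\delta$ and $\bar\sigma=\|u\|_\infty+2\delta$. With $Z_n=\sqrt n(T_n-\kappa(Q_n))$, it suffices to show that
$$\liminf_nE_{Q_n}\pi_n\big(1\{|Z_n+1|\le r\}-1\{|Z_n|\le r\}\big)>0,\qquad r>0.\tag{4.8}$$

Number the $x_j$ by increasing distance from $\sqrt nP\varphi$. The first distance is at most 1. The number of points within distance $R$ is bounded in $n$, and the contribution of the other points to (4.8) tends to zero as $R\to\infty$, uniformly in large $n$. By a diagonal argument, it is enough to show that each term whose distance stays bounded has only positive subsequential limits.

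For such a $j$, (2.8) gives $H(P,P_j)+H(Q_n,P_j)=O(n^{-1/2})$. Truncation changes $\sqrt nQ_nf_{P_j}$ by at most 1, and
$$-KH^2(Q_n,P_j)\le Q_nf_{P_j}\le2H(Q_n,P_j).$$
Hence along a subsequence $\sqrt nQ_nf_j\to\alpha\in[-1,\infty)$.

Because $u$ is bounded and $f_{P_j}$ has second moment at most 1 under both $P$ and $P_j$, we have $\operatorname{Cov}_P(f_j,u)=P_j(f_{P_j}u)+o(1)$. By (4.5) and (4.6) we may therefore assume that
$$\operatorname{Cov}_P(f_j,\tilde\kappa_P)/\sigma^2\to\beta\in[\delta/\bar\sigma^2,\,1/\delta].$$
The vector $\gamma=\operatorname{Cov}_P(\varphi,\tilde\kappa_P)/\sigma^2$ has length at most $C=\sup|\varphi|/\delta$.

Along a further subsequence, under $Q_n$,
$$\big(Z_n,\ \sqrt n\,\mathbb P_nf_j,\ \sqrt n\,\mathbb P_n\varphi-x_j\big)\to\big(Z,\ \alpha+\beta Z+\zeta,\ x_0+\gamma Z+\zeta'\big)$$
in law, where $x_0$ is a constant and $Z\sim N(0,\sigma^2)$ is independent of the centered variables $(\zeta,\zeta')$. To see the independence, apply Lemma 4.2 under $P$ to linear combinations of the residuals of $f_j$, $\varphi$ and $g$ after regression on $\tilde\kappa_P$. The limiting likelihood ratio is a function of $Z$ times a function of the residuals, so Le Cam's third lemma preserves the independence.

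The variable $\zeta$ need not be normal. However, $|f_j|\le\sqrt n$ and $Q_nf_j^2\le1$ give
$$E_{Q_n}\exp\big(t\sqrt n(\mathbb P_n-Q_n)f_j\big)\le\exp(e^{2|t|}).$$
By Jensen's inequality the same bound holds for $Ee^{t\zeta}$. The vector $\zeta'$ is normal, with $E|\zeta'|^2\le\sup|\varphi|^2$.

*Choice of constants.* Take $\lambda$ with $\lambda\delta/\bar\sigma^2\ge4C+4/\delta^2$. We apply Lemma 4.1 with $\lambda\beta$ in place of $\lambda$, and with
$$\omega(x)=e^{-|x_0+\gamma x+\zeta'|},\qquad A=\varepsilon e^{-\lambda(\alpha+\zeta)}.$$
For $x\ge-\frac12$, the triangle inequality and Jensen's inequality give
$$\frac{E\omega(x)A_x^2}{E\omega(x)A_x}\le\varepsilon\,e^{\lambda+\lambda/(2\delta)}\;Ee^{|\zeta'|-2\lambda\zeta}\;e^{E|\zeta'|}.$$
The factor multiplying $\varepsilon$ has a bound that does not depend on $P$, $g$, $j$ or the subsequence. So (4.1) holds for one small $\varepsilon$, and (4.8) follows from (4.2). □

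**PROOF OF COROLLARY 2.3.** If some sequence improves at $P$, then $\tilde J_P>0$. By Theorem 2.1(ii), one of $\pm\tilde\kappa_P$ lies outside the closure of the convex cone $T(P)$. Separation gives $f\in L_2(P)$ with $Pf=0$, $\langle f,\tilde\kappa_P\rangle\ne0$ and $Qf=\langle f,dQ/dP-1\rangle\ge0$ for all $Q\in\mathscr P$. The bound on $dQ/dP$ bounds $Qf^2$, so $P$ is one-sided. □

**PROOF OF THEOREM 2.4.** As in Ritov and Bickel (1990), we hide structure at a sparse sequence of scales. For $x<\frac12$ let $x_1,x_2,\dots$ be the digits of $2x$ in the mixed base $N_1,N_2,\dots$, where $N_j$ is a multiple of $2^j$. Let $\varepsilon_j=4^j/\sqrt{n_j}$. The integers $N_j$ and $n_j$ are specified below.

Given sets of digits $I_j$ of sizes $r_j\le2^{-j}N_j$, define
$$p(x)=\tfrac12\prod_j\big(1+\varepsilon_j1\{x_j\in I_j\}\big),\qquad x<\tfrac12,$$
and let $p$ be constant on $[\frac12,1]$, with total integral one. Let $D$ be the set of these distributions. Under $\Pi$ the $I_j$ are independent, $r_j$ is uniform on $\{0,\dots,2^{-j}N_j\}$, and $I_j$ is uniform given $r_j$. Note that $\kappa(P)=\lim\kappa_j$, where $\kappa_j=\frac14\prod_{i\le j}(1+\varepsilon_ir_i/N_i)$.

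First choose $N_j\ge j4^j$ so large that, for independent uniform subsets $I,I'$ of any common size $r$,
$$E\exp\Big(16^j\,\big|\,|I\cap I'|/N_j-(r/N_j)^2\big|\Big)\le1+1/j.\tag{4.9}$$
This is possible because $|I\cap I'|/N_j$ is bounded, with mean $(r/N_j)^2$ and variance at most $1/N_j$. Next choose the $n_j$ so large that $\varepsilon_1\le\frac14$, $n_j\varepsilon_{j+1}\le\varepsilon_j/2$, and $d(\varepsilon)\ge2^{N_1+\dots+N_j}$ for $\varepsilon\le4\varepsilon_j$.

Then $D\subset\mathscr P$ and $\frac14\le\kappa\le\frac12$ on $D$. Two densities that share $I_1,\dots,I_j$ are within $4\varepsilon_{j+1}$ in the uniform distance, hence in the Hellinger distance. This proves (i).

The set $F=\{x<\frac12:x_j\notin I_j\text{ for all }j\}$ has positive measure, and $p=\frac12$ on it. So $f=1_F-P(F)$ satisfies $Qf\ge0$ on $\mathscr P$, and $\langle f,\tilde\kappa_P\rangle=P(F)(1-\kappa(P))>0$. Every $P\in D$ is therefore one-sided.

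For (ii), draw $P$ from $\Pi$, take $n=n_j$ and condition on $I_1,\dots,I_{j-1}$. Deleting the factors of $p$ with index above $j$ changes the law of the sample by $o(1)$ in total variation, and changes $\sqrt n\kappa$ by $o(1)$. The digits of an observation in $[0,\frac12)$ are independent. Put $s=r_j/N_j$. Given $r_j$, and given that $B\le n$ observations fall in $[0,\frac12)$, the joint law of their $j$th digits has chi-square distance
$$E\Big(1+\varepsilon_j^2\,\frac{|I\cap I'|/N_j-s^2}{(1+\varepsilon_js)^2}\Big)^B-1\le1/j$$
from the uniform law, by (4.9). Up to $o(1)$ in total variation, the sample thus depends on $r_j$ only through the binomial $(n,\kappa_j)$ variable $nT_n$.

The prior law of $\sqrt n\kappa_j$ is uniform on a grid of mesh at most $1/j$ and length $2^j\kappa_{j-1}$. The distance of $\sqrt nT_n$ from both ends of the grid tends to infinity in probability. Since $8^j/\sqrt{n_j}\to0$, the binomial log likelihood equals
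$$-\frac{n(\kappa_j-T_n)^2}{2\kappa_{j-1}(1-\kappa_{j-1})}$$
plus a constant, with an error that tends to zero in probability, uniformly on the grid. So the posterior law of $\sqrt n(T_n-\kappa)$ is asymptotically normal with mean zero and variance $\kappa_{j-1}(1-\kappa_{j-1})=\tilde J_P+o(1)$.

Put $\Delta_n=\sqrt n(S_n-T_n)$ and $l_R(x)=x^2\wedge R$. With $E$ denoting expectation over $P$ and the sample, we obtain
$$E\,l_R\big(\sqrt n(S_n-\kappa(P))\big)=E\int l_R(x+\Delta_n)\,dN_{0,\tilde J_P}(x)+o(1).$$
By Fatou's lemma, the limit superior of the left side is at most $E\tilde J_P$. The integral on the right is nondecreasing in $|\Delta_n|$. For $t>0$ its expectation is therefore at least $E\tilde J_P+t^2\Pr(|\Delta_n|>t)$, up to an error that vanishes as $R\to\infty$, uniformly in $j$. Hence $E_P(1\wedge|\Delta_{n_j}|)\to0$ in $L_1(\Pi)$, and almost everywhere along a subsequence. □

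**PROOF OF THEOREM 3.1.** We use moment determinants, as in Lindsay (1989). In the Lebesgue case let $\partial b=-b'$ and $t(z)=z$. In the counting case let $\partial b(y)=b(y-1)$, with $b(-1)=0$, and $t(z)=e^z$. With $B(z)=\int b(y)e^{zy}d\nu(y)$, we have for every polynomial $q$
$$P_{\theta,\eta}f_{\theta,q(\partial)b}=\int q(t(z))B(z)c_\theta(z)\,d\eta(z).\tag{4.10}$$
Let $b$ run through a countable family of nonnegative functions. In the Lebesgue case these are the rational translates and dilates of one bump function that are supported in $\mathscr Y$. In the counting case they are the indicators of points.

For $m\ge1$ let $\chi_n$ be the determinant of the matrix $(\mathbb P_nf_{\hat\theta_n,\partial^{i+j}b})_{0\le i,j\le m}$. By (M1) and (M2) the entries are asymptotically linear. By (4.10) they converge to the moments of a positive measure with as many support points as $\eta$. If $\eta$ has more than $m$ support points, $\chi_n$ has a positive limit. If it has fewer than $m$, the limit matrix has corank at least two, and $\sqrt n\chi_n\to0$.

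Suppose that $\eta$ has exactly the atoms $z_1,\dots,z_m$, and put $\pi(t)=\prod(t-t(z_i))$. The kernel of the limit matrix is spanned by the coefficient vector of $\pi$. The delta method gives $\sqrt n\chi_n=\mathbb G_na_b+o_P(1)$, where $a_b$ is a positive multiple of
$$f_{\theta,b^*}+\vartheta_P'\,P\dot f_{\theta,b^*},\qquad b^*=\pi(\partial)^2b.$$
Along a path with score $g$, the quantity $P_{\theta+th,\eta_t}f_{\theta+th,b^*}$ is nonnegative by (4.10), and it vanishes at $t=0$. The integrands are uniformly bounded, so its right derivative is $\langle f_{\theta,b^*},g\rangle+h'P\dot f_{\theta,b^*}$. Since $h=\langle\vartheta_P,g\rangle$, it follows that
$$\langle a_b,g\rangle\ge0,\qquad g\in T(P).\tag{4.11}$$

Choose $(m,b)$ at random, each pair with a fixed positive probability. Set $S_n=T_n+\hat\beta_n\chi_n^-$, where $x^-=\max(-x,0)$. Here $\hat\beta_n$ estimates the asymptotic covariance of $T_n$ and $\chi_n$, divided by one plus the asymptotic variance of $\chi_n$.

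Unless $m$ is the number of atoms and $a_b\ne0$, the correction is $o_P(n^{-1/2})$. In the remaining case, the limit of (2.4) given $(m,b)$ is the law of
$$Z'+\gamma\big(\xi+\tau(\xi+\langle a_b,g\rangle)^-\big),\qquad\gamma=\frac{\langle\tilde\kappa_P,a_b\rangle}{\|a_b\|^2},\quad\tau=\frac{\|a_b\|^2}{1+\|a_b\|^2}.$$
Here $Z'$ and $\xi$ are independent centered normal variables with $Z'+\gamma\xi\sim N_{0,\tilde J_P}$. By (4.11), the factor multiplying $\gamma$ has modulus at most $|\xi|$. By Anderson's (1955) theorem, $El(Z'+\gamma x)$ is even and nondecreasing in $|x|$. This proves (2.5).

If $\gamma\ne0$, then $\Pr(|Z'+\gamma x|\le r)$ is positive near $x=0$ and tends to zero as $|x|\to\infty$. For $g=0$ every negative $\xi$ is multiplied by $1-\tau$, so (2.6) follows.

It remains to show that (3.2) makes $\gamma\ne0$ for some $b$. Let $u\in\overline{\operatorname{lin}}\,T(P)$ be orthogonal to all $a_b$. By (M3) and continuity, $u-\langle\vartheta_P,u\rangle'\dot l_{\theta,\eta}$ is a function $v(\psi_\theta)$ that is orthogonal to $\vartheta_P$. By (4.11), $\dot l_{\theta,\eta}$ is orthogonal to $a_b$. Hence $v(\psi_\theta)$ is orthogonal to $f_{\theta,b^*}$. With $M(y)=\int c_\the(z)e^{zy}d\eta(z)$, this says that
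$$\int vM\,\pi(\partial)^2b\,d\nu=0\qquad\text{for all }b.$$
This is a linear differential or difference equation with constant coefficients for $vM$. Its solutions are the linear combinations of $e^{z_iy}$ and $ye^{z_iy}$. As $v(\psi_\theta)$ has mean zero, it is a combination of the scores for the weights and locations. Thus $u\in\Lambda_{\theta,\eta}$.

For the last assertion, apply Theorem 2.1(ii) to each coordinate of $\kappa$ with a nonzero gradient. For the other coordinates, (2.5) forces the limit to be zero. □

**LEMMA 4.3.** *Let $Z\sim N(0,1)$ be independent of $(A,B)$, where $A$ and $B$ are normal with $EA\le0\le EB$ and variances in $(0,\frac14]$. Then for all $r>0$,*
$$\Pr\big(|\operatorname{med}(A,Z,B)|\le r\big)>\Pr(|Z|\le r).$$

PROOF. Put $q(r)=\Pr(|Z|>r)$ and $O(r)=1/q(r)-1$. The probability that $Z$ lies in $[-r,r]$ and the median does not is at most
$$(1-q(r))\big(\Pr(A>r)+\Pr(B<-r)\big).\tag{4.12}$$
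If $A$ or $B$ lies in $[-r,r]$, then so does the median, for all $Z$ in at least one of the two tails. Hence the probability that the median lies in $[-r,r]$ and $Z$ does not is at least
$$\tfrac14q(r)\big(\Pr(|A|\le r)+\Pr(|B|\le r)\big).\tag{4.13}$$
By the monotone likelihood ratio property, $\Pr(|A|\le r)/\Pr(A>r)$ is smallest when $EA=0$, and so it is at least $2O(2r)$. Log-concavity gives $q(2r)\le q(r)^2$, whence $O(2r)>2O(r)$. The same argument applies to $-B$. Thus (4.13) exceeds (4.12). □

**PROOF OF THEOREM 3.2.** Let $z$ now denote the Poisson mean, and put $\mu_x=x!\,P(X=x)=\int z^xe^{-z}d\eta(z)$. Suppose that $\eta$ has atoms $z_1<\dots<z_m$. A nonzero combination of the sequences $z_i^x$ and $xz_i^x$ cannot have finite support. So (3.2) holds, and Theorem 3.1 gives the first assertion. We modify that estimator to obtain (3.3).

To a polynomial $F=\sum F_xz^x$ attach the finitely supported function $f_F(x)=x!F_x$. Then
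$$Pf_F=\int F(z)e^{-z}d\eta(z),\qquad\|F\|^2:=Pf_F^2=\sum F_x^2\,x!\,\mu_x.$$
For $a\ge4m$ put $\pi(z)=\prod(z-z_i)$, $s=(az_m)^{1/2}$ and $N=\lfloor a^{1/4}\rfloor$, and define
$$R(z)=\frac1{2N}\sum_{0<|j|\le N}(z/s)^j,\qquad F^{(1)}=\pi^2z^{a-2m},\qquad F^{(2)}=F^{(1)}(R-1).$$
Since $R\ge1$ on $(0,\infty)$, both polynomials $F^{(i)}$ are nonnegative there, and they vanish at the atoms. The attached functions $f_1,f_2$ therefore satisfy $Pf_i=0$ and $\langle f_i,g\rangle\ge0$ for $g\in T(P)$.

As $x\to\infty$, $\mu_x/z_m^x$ has a positive limit. So $\|z^{a+j}\|\sim s^j\|z^a\|$ as $a\to\infty$, uniformly in $|j|\le N+2m$. The monomials are orthogonal, and consequently
$$\|F^{(1)}-z^a\|=O(s^{-1})\|z^a\|,\qquad\|F^{(1)}R\|=O(N^{-1/2})\|z^a\|.$$
Since also $\kappa_a(P)\to0$, the correlations $\rho_i$ of $f_i$ with $\tilde\kappa_P$ satisfy $\rho_1\to1$ and $\rho_2\to-1$. Neither has modulus one, because $\tilde\kappa_P$ has infinite support.

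For fixed $a$, all these quantities can be estimated. Let $\hat m$ be the first $m$ for which the empirical version of $\det(\mu_{i+j})_{0\le i,j\le m}$ is at most $n^{-1/4}$ [cf. Dacunha-Castelle and Gassiat (1997)]. It converges in probability to the number of support points, finite or infinite. In the finite case, the coefficients of $\pi$ solve the nonsingular system $\int z^i\pi e^{-z}d\eta=0$, $i<m$, so they have $\sqrt n$-consistent estimators.

Substituting these estimators gives functions $\hat f_i$ with $P\hat f_i=O_P(1/n)$, because $\pi$ enters through its square. Thus $\sqrt n\,\mathbb P_n\hat f_i=\mathbb G_nf_i+o_P(1)$. When $\rho_1>0>\rho_2$, let $\hat c_i$ be the empirical version of $c_i=\tilde J_P/\langle f_i,\tilde\kappa_P\rangle$, and set
$$R_{n,i}=T_n-\hat c_i\,\mathbb P_n\hat f_i.$$

Under the local alternative with score $g$, the normalized errors of $R_{n,1}$ and $R_{n,2}$ are asymptotically normal and jointly independent of that of $T_n$. Their variances are $\tilde J_P(\rho_i^{-2}-1)$. Their means are $-c_i\langle f_i,g\rangle$, which is nonpositive for $i=1$ and nonnegative for $i=2$. If $\min(\rho_1,-\rho_2)\ge2/\sqrt5$, Lemma 4.3 shows that $\operatorname{med}(R_{n,1},T_n,R_{n,2})$ improves at $P$. The median lies between $R_{n,1}$ and $R_{n,2}$, so
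$$\int x^2\,dL_0(x)\le\tilde J_P\big(\rho_1^{-2}+\rho_2^{-2}-2\big).\tag{4.14}$$

Finally, take a continuous $w:\mathbb R\to[0,1]$ that vanishes below $2/\sqrt5$ and equals 1 near 1. If $\hat m\le a/4$, use the median with probability $w(\min(\hat\rho_1,-\hat\rho_2))$. In all other cases use the estimator of Theorem 3.1. The selection probability converges to a constant at every $P$, so the first assertion remains true. At a fixed finite mixture this constant is 1 for large $a$, and (4.14) gives (3.3). □

**REMARK.** The auxiliary randomization can be taken from the data. Let $\tau$ be a real function that generates $\mathscr B$. Compare $\tau(X_{2i-1})$ with $\tau(X_{2i})$ for $i\le\sqrt n$ and discard ties. This gives independent fair bits, whose number tends to infinity unless $P$ is degenerate. The binary fraction that they form is asymptotically uniform. It is also asymptotically independent of the normalized sums in our constructions, to which $2\sqrt n$ observations contribute $o_P(1)$. It can therefore replace $U$ without changing any limit law. If there are no bits, use the best regular estimator.
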